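# Deterministic Memory Matches Stochastic Memory at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Random memory updates can raise the return of an agent in a partially observable environment, so it is natural to ask how much deterministic memory replaces them. The known answer is approximate. With effective horizon $h=1/(1-\gamma)$, about $kh\ln(R_{\max}h/\varepsilon)$ deterministic states replace $k$ stochastic states at a loss of $\varepsilon$. We remove the loss. In a POMDP with $n$ hidden states, every $k$-state stochastic agent is matched or beaten by a fully deterministic agent with $O(khn^2(n\ln(2n)+\ln(kh)))$ states. This bound does not depend on the rewards, on any transition or observation probability, or on the numbers of actions and observations. We also show that $\Omega(khn)$ states can be necessary, even when the policy may randomize. For each fixed $n\ge 13$, the cost of lossless derandomization is therefore $kh$ up to one logarithmic factor.

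## 1 Introduction

An agent that cannot observe the state of its environment has to summarize its history, and a finite state machine is the simplest kind of summary. If the machine updates at random, it can earn more than any deterministic machine of the same size. This matters when POMDPs are classified by the memory they require, because each class then has a stochastic and a deterministic version.

*Memory as State Abstraction Over History* (Anonymous, n.d.) develops such a classification. Its main theorem connects the two versions: deterministic memory comes within $\varepsilon$ of the expected return of stochastic memory. The construction stores the time step until the remaining rewards are negligible, so its size diverges as $\varepsilon\to0$. It leaves open whether finite deterministic memory can reach the stochastic return, and at what size.

We show that it can, with a size nearly linear in both the original memory and the horizon. Our construction keeps no global clock. It assigns $n$ numerical scales to each memory state and makes copies of that state only around those scales. A lower bound shows that the dependence on memory and horizon is optimal up to a logarithm, and that polynomial dependence on $n$ is unavoidable.

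Sections 2 and 3 give the setting and earlier results. Section 4 introduces unrollings, from which our agents are built. Section 5 states the results, and Section 6 compares them with the earlier theorem. The full proofs are in Appendices C and D.

## 2 Background

**POMDPs:** A POMDP is a tuple $(S,A,P,R,\Omega,\Phi,\gamma)$ with transitions $P:S\times A\to\Delta S$, rewards $R:S\times A\to\mathbb R$, observations $\Phi:S\to\Delta\Omega$ and discount $\gamma\in(0,1)$. The initial distribution is a row vector $b$. The sets $A$ and $\Omega$ are finite. Unless stated otherwise, $S$ is finite with $n=|S|$. We write $h=1/(1-\gamma)$.

**Memory functions:** A $k$-state *agent* has a memory set $M$ of size $k$, an initial memory state $m_0$, a memory function $\mu:M\times\Omega\times A\to\Delta M$ and a policy $\pi:M\times\Omega\to\Delta A$. At time $t$,
$$\omega_t\sim\Phi(s_t),\quad a_t\sim\pi(m_t,\omega_t),\quad m_{t+1}\sim\mu(m_t,\omega_t,a_t),\quad s_{t+1}\sim P(s_t,a_t).$$
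An agent is *pure* if both $\mu$ and $\pi$ are deterministic.

**Returns:** The value vector $V_m\in\mathbb R^n$ has entries $V_m(s)=\mathbb E\sum_t\gamma^tR(s_t,a_t)$, for the process started at $(s,m)$. The expected return is $J=bV_{m_0}$. A random initial memory state can be replaced by its best realization, so we take $m_0$ to be fixed.

The result we improve is the following.

**Theorem 2.1** (Anonymous, n.d., Theorem 5.1). *Suppose rewards are bounded by $R_{\max}$. For any $k$-state stochastic memory function and any $\varepsilon>0$, some deterministic memory function loses at most $\varepsilon$ in expected return. It suffices to use $k'\ge k\ln(\varepsilon(1-\gamma)/R_{\max})/\ln\gamma$ states.*

## 3 Related Work

**Derandomization with unbounded memory:** Pure history-dependent strategies do as well as randomized ones in POMDPs (Chatterjee et al., 2010). The same holds for agent-state policies that may depend on time (Sinha & Mahajan, 2024), and for time-dependent controllers over a finite horizon (Bovy et al., 2026). Over an infinite horizon, time dependence requires an unbounded counter. Theorem 2.1 truncates that counter, and it is the best general size bound that we know of.

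**Expressiveness of finite memory:** Main & Randour (2022) show that finite memory with deterministic updates cannot always reproduce the distribution of trajectories generated by random updates. Our theorem concerns returns. Main & Randour (2025) obtain expected payoff vectors from finite mixtures of pure strategies. Corollary 5.4 is a result of this kind with a bound on the memory of each component. Kutay et al. (2026) bound a different quantity, the gap between finite-memory control and optimal control.

**Hypothesis testing:** Hellman & Cover (1971) show that the memory saved by randomization is unbounded across testing problems. Hellman (1972) shows that, for each fixed testing problem, a bounded number of extra bits lets deterministic rules beat randomized ones. This is the closest precedent for our upper bound. We treat all finite discounted POMDPs, with an overhead that is uniform in their numerical parameters.

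**Techniques:** Equation (2) below is a form of the performance difference identity (Kakade & Langford, 2002). Lemma C.1 is inspired by extremal norms for matrix products (Rota & Strang, 1960; Barabanov, 1988). Lemma C.2 processes quantities in decreasing order of scale, as does the threshold decay method for linear systems (Ghadiri et al., 2025). The lower bound uses the quadratic scoring rule of Brier (1950).

## 4 Memory Functions and Unrollings

Fix a POMDP and a $k$-state agent.

### 4.1 Rules

A *rule* $c$ assigns to every observation $\omega$ an action $a_c(\omega)$ and a next memory state $m_c(\omega)$. Let $\theta_m$ be the distribution that draws these independently for each $\omega$, using $\pi$ and $\mu$ at memory state $m$. We consider only rules of positive probability. Define
$$r_c(s)=\sum_\omega\Phi(\omega|s)R(s,a_c(\omega)),\qquad B_{c,m'}(s,s')=\gamma\sum_{\omega:\,m_c(\omega)=m'}\Phi(\omega|s)P(s'|s,a_c(\omega)).$$
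The matrices $B_{c,m'}$ are nonnegative, and every row of $\sum_{m'}B_{c,m'}$ sums to $\gamma$. The *advantage* of $c$ at $m$ is
$$D_{m,c}=r_c+\sum_{m'}B_{c,m'}V_{m'}-V_m.$$
The Bellman equation says that
$$\mathbb E_{c\sim\theta_m}D_{m,c}=0.\tag{1}$$

### 4.2 Unrollings

**Definition 4.1** (Unrolling). An unrolling is a finite directed acyclic graph in which each vertex $v$ has a label $\ell(v)\in M$ and one outgoing arc for each $m'\in M$. That arc either leads to a vertex labeled $m'$ or is an *exit* labeled $m'$. The *width* is the largest number of vertices that share a label.

Each vertex draws an independent rule $c_v\sim\theta_{\ell(v)}$, and we write $D_v=D_{\ell(v),c_v}$. Its arc $m'$ has weight $B_{c_v,m'}$. The weight of a path is the ordered product of its arc weights.

Fix the rules, and connect each exit labeled $m'$ to a memory state of a pure agent. The vertices then become memory states of a larger pure agent: on observing $\omega$ at $v$, play $a_{c_v}(\omega)$ and follow arc $m_{c_v}(\omega)$.

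The *deviation* of a state labeled $m$ is its value vector minus $V_m$. Suppose the exits labeled $m'$ lead to a state with deviation $z_{m'}$. Expanding the Bellman equation along the graph shows that a vertex $u$ has deviation
$$\sum_vT_{u\to v}D_v+\sum_{m'}T_{u\to m'}z_{m'}.\tag{2}$$
Here $T_{u\to v}$ is the total weight of the paths from $u$ to $v$, with $T_{u\to u}=I$. Similarly, $T_{u\to m'}$ is the total weight of the paths from $u$ that end in an exit labeled $m'$. Since $T_{u\to v}$ is independent of $c_v$, the first sum has mean zero by (1).

## 5 Relationships Between Stochastic and Deterministic Memory

### 5.1 Matching the return

**Theorem 5.1.** ***Deterministic memory of near-linear size loses nothing against stochastic memory:*** *In a POMDP with $n$ states, let a $k$-state agent have expected return $J$. Then some pure agent has expected return at least $J$ and uses at most*
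$$k'=1350\,k\,h\,n^2\big(n\ln(24n^4)+\ln(kh)\big)$$
*memory states. The proof is in Appendix C.*

The first sum in (2) has mean zero, so any fluctuation in it gives a gain for some choice of rules. The second sum is the error from ending the unrolling. The difficulty is that the gain can be arbitrarily small, so no absolute bound on the error suffices. We construct a norm that measures errors relative to the available gain. We then build one unrolling that makes the error small in this norm and another that collects the gain.

With infinitely many hidden states, the loss can still be removed.

**Proposition 5.2.** *If $S$ is countable and rewards are bounded, every finite-memory agent is matched or beaten by a pure finite-memory agent. The proof is in Appendix C.5.*

### 5.2 The number of states required

**Theorem 5.3.** ***Memory, horizon and state count all multiply the cost:*** *Let $k\ge2$, $n\ge13$ and $\gamma\ge1/2$. There are a POMDP with at most $n$ states and rewards in $[0,1]$, and a $k$-state agent, with the following property. Every agent with a deterministic memory function on at most $khn/2000$ states earns at least $2^{-n}/k^2$ less, even if its policy is stochastic. The proof is in Appendix D.*

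Consequently, for small $\varepsilon$, Theorem 2.1 cannot be improved by more than a constant factor without a further parameter such as $n$. To see this, let $\varepsilon\le2^{-14}/(k^3h)$ and take the largest $n$ with $2^{-n}>\varepsilon k^2$. Then $n\ge13+\log_2(kh)$ and $\ln(h/\varepsilon)\le3n$. A loss of at most $\varepsilon$ therefore requires more than $kh\ln(h/\varepsilon)/6000$ states.

### 5.3 All initial states at once

**Corollary 5.4.** *The vector $V_{m_0}$ is a convex combination of the initial value vectors of at most $n+1$ pure agents, each with at most $k'$ states.*

*Proof.* There are finitely many pure agents with at most $k'$ states. If $V_{m_0}$ were outside the convex hull of their value vectors, some real row vector $b$ would satisfy $bV<bV_{m_0}$ for each such vector $V$. Appendix C proves Theorem 5.1 for every real $b$, which rules this out. Carathéodory's theorem gives the count. ∎

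Thus one random choice before the first step reproduces the stochastic agent's return from every initial state.

## 6 Discussion

Table 1 compares the bounds for $\gamma\ge1/2$.

| Result | Loss | Deterministic memory states |
|---|---|---|
| Anonymous (n.d.) | $\varepsilon>0$ | $O(kh\ln(R_{\max}h/\varepsilon))$ |
| Theorem 5.1 | $0$ | $O(khn^2(n\ln(2n)+\ln(kh)))$ |
| Theorem 5.3 | below $2^{-n}/k^2$ | $\Omega(khn)$ in the worst case |

Table 1: The cost of replacing $k$ stochastic memory states.

The earlier bound remains smaller when a coarse approximation is acceptable in a large environment. For any fixed finite POMDP, however, the required memory stops growing as $\varepsilon\to0$.

**What is new:**

1. The loss in Theorem 2.1 can be set to zero. Every expected-return threshold reached with finite stochastic memory is also reached with finite deterministic memory, so the corresponding POMDP classes coincide.
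2. In finite POMDPs this costs only $\log_2h+O(\log(2n)+\log\log(4kh))$ extra bits, and the policy is derandomized as well.
3. The factor $kh$ and a polynomial factor in $n$ are both necessary.

## 7 Conclusion

In a finite discounted POMDP, random memory updates can be removed with no loss of expected return. The number of memory states grows by the effective horizon, a polynomial in the number of hidden states, and a logarithm. The first two factors are unavoidable. The exact degree of the polynomial and the need for the logarithm remain open.

## References

Anonymous. Memory as state abstraction over history. Manuscript under double-blind review, n.d.

N. E. Barabanov. Lyapunov indicator of discrete inclusions I–III. *Automation and Remote Control*, 49, 1988.

E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

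G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78, 1950.

K. Chatterjee, L. Doyen, H. Gimbert, and T. A. Henzinger. Randomness for free. arXiv:1006.0673, 2010.

M. Ghadiri, H.-A. Nguyen, and J. Yang. Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054, 2025.

M. E. Hellman. The effects of randomization on finite-memory decision schemes. *IEEE Transactions on Information Theory*, 18(4), 1972.

M. E. Hellman and T. M. Cover. On memory saved by randomization. *Annals of Mathematical Statistics*, 42(3):1075–1078, 1971.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

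J. C. A. Main and M. Randour. Different strokes in randomised strategies: Revisiting Kuhn's theorem under finite-memory assumptions. arXiv:2201.10825, 2022.

J. C. A. Main and M. Randour. Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective POMDPs and its impact on randomised strategies. arXiv:2502.18296, 2025.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

A. Sinha and A. Mahajan. Agent-state based policies in POMDPs: Beyond belief-state MDPs. In *IEEE Conference on Decision and Control*, 2024.

A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5, 1955.

## A Table of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ k,\ h$ | Number of hidden states, number of memory states, $1/(1-\gamma)$ |
| $c,\ \theta_m,\ D_{m,c}$ | A rule, its distribution at $m$, its advantage |
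| $K,\ N,\ L$ | Constants defined in (3) |
| $T$ | Transfer matrix of a segment |
| $f_{m,j},\ \sigma_{m,j},\ \lambda_{m,j}$ | Directions, scales and factors from Lemma C.1 |
| $g_{m,j},\ \tau_{m,j}$ | $\sigma_{m,j}f_{m,j}$ and $\lambda_{m,j}\sigma_{m,j}$ |
| $\Psi_m(y)$ | Potential of a random row vector $y$ at $m$ |

## B Limitations

The upper and lower bounds differ by a factor $O(n^2\ln(2n)+n\ln(kh))$. The proof shows that the pure agent exists but does not give an efficient algorithm for finding it. Like Theorem 2.1, our results concern expected return from the start, and give no guarantee conditional on every history.

## C Expected Return Proofs

We prove Theorem 5.1 in a slightly stronger form: *for every real row vector $b$, some pure agent with at most $k'$ states has an initial value vector $V$ with $bV\ge bV_{m_0}$.*

Set
$$K=24n^4,\qquad N=(K^nkh)^3,\qquad L=45nh\ln N.\tag{3}$$
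With $x=K^nkh\ge24$, we have $knL\le2x\cdot3\ln x\le x^3$. Hence
$$knL\le N,\qquad 24n^4\le K^n\le N.$$

A *segment* from $m$ to $m'$ is an unrolling of width at most $L$, together with a root labeled $m$ and a set of *marked* exits labeled $m'$. Its *transfer matrix* $T$ is the total weight of the paths from the root that end in a marked exit. Up to isomorphism there are finitely many segments. By induction on the graph, $T$ is nonnegative with row sums at most one. Therefore
$$\|Tz\|_2\le\sqrt n\,\|z\|_2.\tag{4}$$

All random variables in C.1–C.4 take finitely many values. Whenever a random row vector $y$ multiplies a transfer matrix or an advantage, the rules of the latter are drawn independently of $y$.

We use two classical results.

- **John (1948).** For every compact, convex, origin-symmetric $H\subset\mathbb R^n$ there is a centered, possibly degenerate ellipsoid $\mathcal E$ with $\mathcal E\subset H\subset\sqrt n\,\mathcal E$.
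- **Tarski (1955).** Every monotone map from a complete lattice to itself has a fixed point.

### C.1 Scales

**Lemma C.1.** *For each $m\in M$ there are an orthonormal basis $f_{m,1},\dots,f_{m,n}$, scales $\sigma_{m,j}\ge0$ and factors $\lambda_{m,j}$ with the properties below. Write*
$$g_{m,j}=\sigma_{m,j}f_{m,j},\qquad\tau_{m,j}=\lambda_{m,j}\sigma_{m,j},\qquad\Psi_m(y)=\sum_j\tau_{m,j}\,\mathbb E|yf_{m,j}|.$$
*Call a random vector $X$ a* probe *at $m$ if $X=D_{m,c}$ with $c\sim\theta_m$, or if $X=Tg_{m',i}$ for a segment from $m$ to some $m'$.*

*(a) We have $\lambda_{m,j}\ge N^2$ and $\sum_j\lambda_{m,j}\le N^3$. If $\sigma_{m,i}>\sigma_{m,j}$, then $\lambda_{m,i}\ge K\lambda_{m,j}$.*

*(b) Every probe $X$ at $m$ satisfies $\mathbb E|f_{m,j}^\top X|\le\tau_{m,j}$ for all $j$. Hence $\mathbb E|yX|\le\Psi_m(y)$ for every random row vector $y$.*

*(c) For every random row vector $y$, some probe $X$ at $m$ satisfies $\mathbb E|yX|\ge\Psi_m(y)/n^3$.*

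*Proof.* **A fixed point.** Call a nonempty, compact, convex, origin-symmetric set a *body*, and let $\mathbb B$ be the Euclidean unit ball. For a body $H$, let $w_j(H)$ be the largest radius of a centered $j$-dimensional Euclidean ball inside $H$. Put $\Lambda_j=N^2K^{n-j}$ and
$$H^-=\operatorname{conv}\bigcup_{j=1}^n\Lambda_j^{-1}\big(H\cap w_j(H)\mathbb B\big).$$
The map $H\mapsto H^-$ preserves inclusion, and $H^-\subset N^{-2}H$.

Given bodies $(H_m)_{m\in M}$, let $H'_m$ be the closed convex hull of all vectors $\mathbb E[\xi X]$, where:

- $X=D_{m,c}$, or $X=Tz$ for a segment from $m$ to some $m'$ and a fixed $z\in H_{m'}^-$;
- $\xi$ is a $[-1,1]$-valued function of the rules.

The map $(H_m)\mapsto(H'_m)$ is monotone. Let $r=\max_{m,c}\|D_{m,c}\|_2$. By (4), the map preserves the complete lattice of tuples of bodies contained in $r\mathbb B$. Take a fixed point $(H_m)$.

**Coordinates.** Fix $m$ and omit it from the notation. Apply John's theorem to $H$. Let the ellipsoid have orthonormal axes $f_j$ and semiaxis lengths $t_1\ge\dots\ge t_n\ge0$. Then $t_j\le w_j(H)\le\sqrt n\,t_j$. Define
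$$\sigma_i=\max_{j\ge i}\frac{t_j}{\Lambda_j},\qquad
\lambda_i=\begin{cases}\sqrt n\,t_i/\sigma_i&\text{if }t_i>0,\\ \sqrt n\,\Lambda_i&\text{if }t_i=0.\end{cases}$$
Thus $\tau_i=\sqrt n\,t_i$. We claim that
$$g_i\in H^-,\qquad |f_i^\top z|\le\sqrt n\,\sigma_i\quad\text{for all }z\in H^-.\tag{5}$$
For the first statement, take $j\ge i$ attaining the maximum in $\sigma_i$, and note that $t_jf_i\in H\cap w_j(H)\mathbb B$. For the second, a point $z$ of the $j$th set in the union has $|f_i^\top z|\le\sqrt n\min(t_i,t_j)/\Lambda_j$. If $j\ge i$, this is at most $\sqrt n\,\sigma_i$ by definition. If $j<i$, it is at most $\sqrt n\,t_i/\Lambda_i\le\sqrt n\,\sigma_i$.

**Property (a).** Since $t_i/\Lambda_i\le\sigma_i\le t_i/\Lambda_n$, we have $\sqrt n\,\Lambda_n\le\lambda_i\le\sqrt n\,\Lambda_i$. This gives $\lambda_i\ge N^2$ and $\sum_i\lambda_i\le n^{3/2}N^2K^{n-1}\le N^3$. If $\sigma_i>\sigma_j$, the maximum defining $\sigma_i$ is attained at some $p$ with $i\le p<j$. Then
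$$\lambda_i=\sqrt n\,\Lambda_p\,t_i/t_p\ge\sqrt n\,\Lambda_p\ge K\sqrt n\,\Lambda_j\ge K\lambda_j.$$

**Property (b).** Take $\xi=\operatorname{sign}(f_j^\top X)$. By (5) and the fixed point property, $\mathbb E[\xi X]\in H$. So $\mathbb E|f_j^\top X|\le\sqrt n\,t_j=\tau_j$. Expanding $yX$ in the basis and using independence gives the second statement.

**Property (c).** Let $\alpha$ be the maximum of $\mathbb E|yX|$ over the finitely many probes at $m$. By (5), each $z\in H_{m'}^-$ is a combination of the $g_{m',i}$ with coefficients at most $\sqrt n$ in absolute value. So every generating point $x=\mathbb E[\xi X]$ of $H$ satisfies
$$\mathbb E|yx|\le\mathbb E|yX|\le n^{3/2}\alpha.$$
By convexity and continuity, the bound $\mathbb E|yx|\le n^{3/2}\alpha$ holds on all of $H$, and in particular at each $t_jf_j$. Summing over $j$ gives $\Psi_m(y)\le n\cdot\sqrt n\cdot n^{3/2}\alpha=n^3\alpha$. ∎

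Let $G_m$ be the span of the nonzero $g_{m,j}$. For $z\in G_m$, let $|z|_m$ be the $\ell^1$ norm of its coordinates in that basis. On $G=\bigoplus_mG_m$ put $\|z\|=\sum_m|z_m|_m$. By (b), every probe at $m$ takes values in $G_m$. By (a) and (b),
$$\mathbb E|D_{m,c}|_m\le N^3,\qquad\mathbb E|Tz|_m\le N^3|z|_{m'},\qquad\mathbb E|yTz|\le\Psi_m(y)\,|z|_{m'}\tag{6}$$
for every segment from $m$ to $m'$ and every $z\in G_{m'}$.

### C.2 A pure agent with small mean deviation

**Lemma C.2.** *There is a random pure agent with at most $2kL$ states and a designated entry state for each label $m$, such that the mean deviations $\bar z=(\bar z_m)$ of the entries satisfy $\bar z\in G$ and $\|\bar z\|\le1/N$.*

*Proof.* **Step 1: the unrolling.** For integers $t$, called levels, put $\rho_t=e^{-t/h}$. Then $\gamma\rho_{t-1}\le\rho_t$ and $\rho_{t-1}\le3\rho_t$. Call $m$ *active* at $t$ if one of its scales lies in $[N^{-22}\rho_t,\,N^{22}\rho_t]$.

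Choose $t_0$ below all active levels, with $\rho_{t_0}$ at least every scale. Choose $t_1>t_0$ above all active levels, with $N^{22}\rho_{t_1}$ less than every positive scale. The unrolling $W$ has the following vertices:

- a vertex $(m,t_0)$ for each $m$, all of whose arcs are exits;
- a vertex $(m,t)$ for each active pair, whose arc $m'$ leads to the vertex labeled $m'$ of largest level below $t$.

The entry for $m$ is its vertex of largest level. The width is at most $1+n(44h\ln N+1)\le L$.

For $t_0\le t\le t_1$, define a linear map $U_t$ by
$$(U_tz)_m=\begin{cases}\sum_{m'}B_{c_{(m,t)},m'}\,z_{m'}&\text{if }(m,t)\text{ is a vertex},\\ z_m&\text{otherwise.}\end{cases}$$
It preserves $G$, because a single vertex is a segment. By (2), the deviations of the entries are $F+Uz$. Here $U=U_{t_1}\cdots U_{t_0}$, and $F$ collects the first sums in (2), so $\mathbb EF=0$.

**Step 2: polynomial bounds.** Each block of a consecutive product $U_{t'}\cdots U_t$ is zero, the identity, or the transfer matrix of a segment on the levels in $[t,t']$. Apply (6) to each of the at most $kn$ basis vectors of $G$. This shows that the expected operator norm of the product is at most $k^2nN^3$.

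At most $kL$ levels contain vertices. Ignoring identity factors, there are therefore at most $(kL)^2$ consecutive products, and their norms have expected sum at most $N^7$. Also $F\in G$, and (6) together with independence gives $\mathbb E\|F\|\le k\cdot kL\cdot N^6\le N^8$. Hence some choice of rules, which we call *good*, has $\|F\|\le N^9$ and
$$\|U_{t'}\cdots U_t\|\le N^9\quad\text{for all }t\le t'.\tag{7}$$
Different levels are independent, so by Jensen's inequality the mean operators $\mathbb EU_t$ also satisfy (7).

**Step 3: contraction.** We show that $\|U\|\le N^{-11}$, both for a good choice and for the mean operators. The same argument covers the two cases.

Let $\|z\|\le1$. Put $x^{t_0}=U_{t_0}z$, and for $t>t_0$ put
$$x^t=U_tx^{t-1}-p^t.$$
Here $p^t_m=0$ if $m$ is active at $t$. Otherwise, $p^t_m$ is the orthogonal projection of $x^{t-1}_m$ onto the directions $f_{m,j}$ with $\sigma_{m,j}>N^{22}\rho_t$. Then
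$$x^t=U_t\cdots U_{t_0}z-\sum_{t_0<u\le t}U_t\cdots U_{u+1}\,p^u.\tag{8}$$

The vector $p^t_m$ can be nonzero only if $(m,t-1)$ is a vertex. Indeed, if it is not a vertex, then $m$ has no scale in $(N^{22}\rho_t,N^{22}\rho_{t-1}]$, and the directions in question were already removed at level $t-1$. So at most $kL$ of the vectors $p^t_m$ are nonzero.

We prove by induction that $\|x^t_m\|_\infty\le\rho_t$ for all $m$. This holds at $t_0$ by the choice of $t_0$. Suppose it holds below $t$. For $u\le t$,
$$|p^u_m|_m\le\frac{\sum_j|f_{m,j}^\top x_m^{u-1}|}{N^{22}\rho_u}\le\frac{n\rho_{u-1}}{N^{22}\rho_u}\le\frac{3n}{N^{22}}.$$
Hence
$$\sum_{u\le t}\|p^u\|\le3N^{-21},\tag{9}$$
and (7) and (8) give $\|x^t\|\le2N^9$. There are two cases.

- If $m$ is active at $t$, then $\|x^t_m\|_\infty\le\gamma\rho_{t-1}\le\rho_t$.
- Otherwise $x^t_m$ involves only scales below $N^{-22}\rho_t$, so $\|x^t_m\|_\infty\le2N^9N^{-22}\rho_t\le\rho_t$.

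This completes the induction. At level $t_1$ every direction of positive scale is removed, so $x^{t_1}=0$. Now (7)–(9) give $\|Uz\|\le3N^{-12}\le N^{-11}$.

**Step 4: closing the loop.** Take $W$ with a good choice of rules, and connect each exit labeled $m$ to the entry for $m$ in the same copy. This is a pure agent, and its entry deviations satisfy $z^*=F+Uz^*$. The map $U$ is a contraction in the sup norm on $(\mathbb R^n)^k$, so $z^*=\sum_{i\ge0}U^iF$. Thus $z^*\in G$ and $\|z^*\|\le2N^9$.

Add a second copy of $W$ with random rules, whose exits lead to the entries of the first copy. Its entries have mean deviation $\bar z=(\mathbb EU)z^*$, and $\|\bar z\|\le2N^{-2}\le1/N$. ∎

### C.3 Extending a chain of segments

For a random row vector $y$ at label $m$, write $\eta_j(y)=\mathbb E|yg_{m,j}|$, so that $\Psi_m(y)=\sum_j\lambda_{m,j}\eta_j(y)$. Call $s$ an *anchor* of $y$ if $s=\sigma_{m,u}$ for an index $u$ such that $\eta_u(y)>0$ and $\eta_j(y)\le2\eta_u(y)$ for all $j$.

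**Lemma C.3.** *Let $s$ be an anchor of $y$ at $m$, and suppose that $\mathbb E|yD_{m,c}|<\Psi_m(y)/n^3$. Then there are a segment from $m$ to some $m'$, with transfer matrix $T'$, and an anchor $s'$ of $y'=yT'$ at $m'$, such that:*

1. *$s'\ge Ns$;*
2. *$\Psi_{m'}(y')\ge2\Psi_m(y)$;*
3. *the label of every vertex in the segment has a scale in $[N^{-3}s,\,N^2s']$.*

*Proof.* Write $\Psi=\Psi_m(y)$, and let $u$ be the index of the anchor.

**Low directions contribute little.** Call $j$ *low* if $\sigma_{m,j}<s$, and *high* otherwise. Let $y_{\rm low}$ be the projection of $y$ onto the low directions. By Lemma C.1(a) and (b), every probe $X$ at $m$ satisfies
$$\mathbb E|y_{\rm low}X|\le\sum_{j\text{ low}}\lambda_{m,j}\eta_j(y)\le\frac{2n}{K}\lambda_{m,u}\eta_u(y)\le\frac{\Psi}{12n^3}.\tag{10}$$
For high $j$ we have $\tau_{m,j}\ge N^2s$.

**Choosing a segment.** By Lemma C.1(c) and the hypothesis, there are a segment to some $m'$ and an index $p$ with
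$$\alpha:=\mathbb E|yTg_{m',p}|\ge\Psi/n^3.$$
For this segment, choose $p$ to maximize $\alpha$, and put $\bar s=\sigma_{m',p}$. By (4) and (10),
$$\frac{\Psi}{n^3}\le\frac{\Psi}{12n^3}+\sqrt n\,\bar s\sum_{j\text{ high}}\mathbb E|yf_{m,j}|\le\frac{\Psi}{12n^3}+\frac{\sqrt n\,\bar s\,\Psi}{N^2s}.$$
Since $N\ge24n^4$, it follows that $\bar s\ge Ns$.

**Pruning.** Delete every vertex whose label has no scale in $[N^{-3}s,N^2\bar s]$. Arcs into deleted vertices become unmarked exits. The root survives because $s$ is a scale of $m$. Let $T'$ be the new transfer matrix.

Splitting each lost path at its first deleted vertex $v$ gives
$$T-T'=\sum_{v\text{ deleted}}T_v^{(1)}T_v^{(2)}.$$
Here $T_v^{(1)}$ sums the paths from the root to $v$ that meet no other deleted vertex. The matrix $T_v^{(2)}$ sums the paths from $v$ to the marked exits in the original segment. Both are transfer matrices of segments. The first depends only on rules at proper ancestors of $v$, and the second only on rules at $v$ and its descendants. They are therefore independent.

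Fix a high $j$, an index $i$ with $\sigma_{m',i}\le\bar s$, and a deleted vertex $v$ with label $\ell$. Then
$$\mathbb E\big|f_{m,j}^\top T_v^{(1)}T_v^{(2)}g_{m',i}\big|\le\sum_q\mathbb E\big|f_{m,j}^\top T_v^{(1)}f_{\ell,q}\big|\cdot\mathbb E\big|f_{\ell,q}^\top T_v^{(2)}g_{m',i}\big|.$$
Each term is at most $\sqrt n\,\tau_{m,j}/N^2$, by one of two arguments.

- If $\sigma_{\ell,q}<N^{-3}s$, apply (4) to the first factor and Lemma C.1(b) to the second. The product is at most $\sqrt n\,\tau_{\ell,q}\le\sqrt n\,s\le\sqrt n\,\tau_{m,j}/N^2$.
- If $\sigma_{\ell,q}>N^2\bar s$, apply Lemma C.1(b) to the first factor and (4) to the second. The product is at most $(\tau_{m,j}/\sigma_{\ell,q})\sqrt n\,\bar s\le\sqrt n\,\tau_{m,j}/N^2$.

There are at most $knL\le N$ pairs $(v,q)$, so
$$\mathbb E|f_{m,j}^\top(T-T')g_{m',i}|\le\frac{\sqrt n\,\tau_{m,j}}{N}\le\frac{\tau_{m,j}}{6n^3}.$$
Multiply by $\mathbb E|yf_{m,j}|$ and sum over high $j$. For the low directions, apply (10) to both $Tg_{m',i}$ and $T'g_{m',i}$. This gives
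$$\mathbb E|y(T-T')g_{m',i}|\le\frac{\Psi}{6n^3}+\frac{2\Psi}{12n^3}\le\frac\alpha3\qquad\text{whenever }\sigma_{m',i}\le\bar s.$$

**The new anchor.** It follows that $\eta_p(y')\ge2\alpha/3$, and that $\eta_i(y')\le4\alpha/3$ whenever $\sigma_{m',i}\le\bar s$. Let $u'$ maximize $\eta_i(y')$ among the indices with $\sigma_{m',i}\ge\bar s$. Then $s'=\sigma_{m',u'}$ is an anchor of $y'$. Since $s'\ge\bar s$, claims 1 and 3 hold. Finally, $\Psi_{m'}(y')\ge N^2\cdot2\alpha/3\ge2\Psi$. ∎

### C.4 Proof of Theorem 5.1

Suppose first that $\Psi_{m_0}(b)=0$. Then $b$ vanishes on $G_{m_0}$, so $b\bar z_{m_0}=0$ in Lemma C.2. Some realization of that agent has return at least $bV_{m_0}$, and we are done.

**The chain.** Otherwise $y_0=b$ has an anchor $s_0$, obtained by maximizing $\eta_j(b)$. Apply Lemma C.3 repeatedly, with fresh rules each time. This produces labels $m_i$, vectors $y_i$ and anchors $s_i$. Write $\Psi_i=\Psi_{m_i}(y_i)$.

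The anchors increase strictly and there are finitely many scales. So the process stops at an index $I$ with
$$\mathbb E|y_ID_{m_I,c}|\ge\Psi_I/n^3>0.\tag{11}$$
Add a last segment, numbered $I$, which has one vertex labeled $m_I$ and no marked exits. Connect the marked exits of each segment to the root of the next. Connect all unmarked exits to the corresponding entries of one independent copy of the agent in Lemma C.2. The initial memory state is the root of segment $0$.

**Size.** Suppose a number lies in $[N^{-3}s_i,N^2s_{i+1}]$ for two indices $i<i'$. Then $s_{i'}\le N^5s_{i+1}$, so $i'-i\le6$. Each scale thus lies in at most seven of these intervals, and each label appears in at most $7n$ of the segments $0,\dots,I-1$. The total number of states is at most
$$7nkL+1+2kL\le10nkL=k'.$$

**Return.** Condition on the rules in the chain, and average over the agent from Lemma C.2. By (2), the return exceeds $bV_{m_0}$ by $Y=Y_1+Y_2$, where
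$$Y_1=\sum_{v\text{ in the chain}}b\,T_{\mathrm{root}\to v}D_v,\qquad Y_2=\sum_{i=0}^I\sum_{m'}y_iT_{i,m'}\bar z_{m'}.$$
Here $T_{i,m'}$ is the transfer matrix from the root of segment $i$ to its unmarked exits labeled $m'$. It is independent of $y_i$. By (6) and claim 2 of Lemma C.3,
$$\mathbb E|Y_2|\le\|\bar z\|\sum_{i=0}^I\Psi_i\le\frac{2\Psi_I}{N}.$$

Write $Y_1=Y_1'+y_ID_{m_I,c}$, where $c$ is the rule at the last vertex. By (1), $Y_1'$ is the conditional mean of $Y_1$ given all the other rules, so $\mathbb E|Y_1'|\le\mathbb E|Y_1|$. The triangle inequality and (11) then give $\mathbb E|Y_1|\ge\Psi_I/(2n^3)$.

Since $\mathbb EY_1=0$, its positive part satisfies $\mathbb EY_1^+\ge\Psi_I/(4n^3)$. Therefore
$$\mathbb EY^+\ge\mathbb EY_1^+-\mathbb E|Y_2|\ge\Psi_I\Big(\frac1{4n^3}-\frac2N\Big)>0.$$
Fix rules in the chain for which $Y>0$. Then fix a realization of the agent from Lemma C.2 for which the total return is at least its average. The resulting agent is pure, and its return exceeds $bV_{m_0}$. ∎

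### C.5 Proof of Proposition 5.2

Equations (1) and (2) remain valid with bounded functions on $S$ in place of vectors. Consider the unrolling with $t$ layers, each a copy of $M$, in which arcs lead to the next layer and the last layer has only exits. This is the clock construction behind Theorem 2.1. Let $Y_t$ be $b$ times the first sum in (2), starting from $m_0$ in the first layer. However the exits are connected, the second sum contributes at most $2\gamma^thR_{\max}$ in absolute value.

Suppose $Y_t>0$ for some $t$ and some choice of rules. Each further layer adds a term of conditional mean zero, so its rules can be chosen to make that term nonnegative. Extend to a depth $t'$ with $2\gamma^{t'}hR_{\max}<Y_t$, and connect the exits to the first layer. This pure agent has return greater than $J$.

Otherwise every $Y_t$ is nonpositive. It has mean zero on a finite probability space, so it vanishes for every choice of rules. Fix one rule for each $m$, use it in every layer, and connect the exits to the first layer. For every $t$, this agent behaves as the same $k$-state pure agent. Its return is within $2\gamma^thR_{\max}$ of $J$ for all $t$, and hence equals $J$. ∎

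## D Expected Return Counterexample

We prove Theorem 5.3. The agent must remember a cue while estimating the length of a corridor. Put
$$q=\lfloor k/2\rfloor,\qquad d=\lfloor(n-7)/6\rfloor,\qquad\nu=1-\gamma^2,\qquad\zeta=\frac{\gamma}{1+\gamma}\ge\frac13.$$
Let $p_x=(2x-1)/(2q)$ for $x=1,\dots,q$.

**The environment.** A uniform hidden bit $\beta$ is drawn at the start and then kept fixed. The actions are *wait* and the answers $(x',e)\in\{1,\dots,q\}\times\{0,1\}$.

- *Start.* The agent observes cue $x$ with probability $2p_x/q$ if $\beta=1$, and $2(1-p_x)/q$ if $\beta=0$. Thus $x$ is uniform and $\mathbb P(\beta=1\mid x)=p_x$.
- *Entering the corridor.* Under any action, the next state is $(\beta,+,j)$ with probability $\kappa\zeta^{-j}/d$ for $1\le j\le d$, and $(\beta,-,j)$ with probability $\kappa\zeta^{-j}/(2d)$ for $1\le j\le2d$. The normalizing constant satisfies $\kappa\ge9^{-d}/2$.
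- *Corridor.* All these states emit the same blank observation. Waiting lowers $j$ by one with probability $1-\gamma$ and otherwise leaves it unchanged. Any other action leads to an absorbing sink.
- *Junction.* The states $(\beta,\pm,0)$ emit a common junction observation and lead to the sink. The answer $(x',e)$ earns
$$\frac{1\pm e+2q^2\big(1-(\beta-p_{x'})^2\big)}{k^2}\in[0,1].$$

All other rewards are zero. There are $6d+7\le n$ states.

**Discounted lengths.** Consider an agent that always waits in the corridor and always answers at the junction. Let $\psi_j(t)$ be the probability that the $j$th success in independent Bernoulli($\nu$) trials occurs at trial $t$. Starting from stage $j$,
$$\gamma^t\,\mathbb P(\text{the corridor takes }t\text{ steps})=\binom{t-1}{j-1}(\gamma(1-\gamma))^j\gamma^{2(t-j)}=\zeta^j\psi_j(t).$$
So reaching the junction with sign $\pm$ after $t$ corridor steps has discounted probability $\gamma\kappa\,\phi_\pm(t)$, where
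$$\phi_+=\frac1d\sum_{j=1}^d\psi_j,\qquad\phi_-=\frac1{2d}\sum_{j=1}^{2d}\psi_j.$$
We have $\phi_+(t)=(\nu/d)\,\mathbb P(\mathrm{Bin}(t-1,\nu)<d)$, and the same formula with $2d$ gives $\phi_-$. Both functions are therefore nonincreasing on $t\ge1$, and $\phi_+\le\nu/d$. Since success times increase with $j$, every tail sum of $\phi_+$ is at most the corresponding tail sum of $\phi_-$.

Also $\mathbb E[(\beta-p_{x'})^2\mid x]=p_x(1-p_x)+(x-x')^2/q^2$. The return thus equals a constant independent of the agent, plus
$$\frac{\gamma\kappa}{k^2q}\sum_x\Gamma_x,\qquad\Gamma_x=\sum_{t\ge1}\mathbb E\Big[(\phi_+(t)-\phi_-(t))\,e-2(\phi_+(t)+\phi_-(t))(x'-x)^2\Big].$$
The expectation is over the agent's answer given the cue $x$ and the length $t$.

**Stochastic memory.** Use $2q\le k$ memory states $(x,e)$. Store the cue with $e=1$, set $e$ to $0$ with probability $\delta$ at each corridor step, and answer $(x,e)$.

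Put $w=\sum_t\psi_1(t)(1-\delta)^t$, so that $\sum_t\psi_j(t)(1-\delta)^t=w^j$. Choose $\delta$ with $w^d=1/2$, and let $a=\frac1d\sum_{j\le d}w^j\ge1/2$. Then, for every $x$,
$$\Gamma_x=a-\frac{a(1+w^d)}2=\frac a4\ge\frac18.$$

**Deterministic memory.** Consider a deterministic memory function with $k''$ states and any policy. Rewards are nonnegative, and the memory updates along a path of waits do not depend on the policy. We may therefore assume that the agent always waits in the corridor and always answers at the junction.

Condition on the cue $x$ and on the memory state upon entering the corridor. The memory then follows the iterates of a fixed map. So the set $\mathcal T_m$ of lengths $t$ after which it equals $m$ is empty, a singleton, or an infinite progression $\{t_*+i\Delta:i\ge0\}$. For a progression, monotonicity gives
$$\sum_{t\in\mathcal T_m}\phi_+(t)\le\frac\nu d+\frac1\Delta\sum_{t\ge t_*}\phi_+(t),\qquad\sum_{t\in\mathcal T_m}\phi_-(t)\ge\frac1\Delta\sum_{t\ge t_*}\phi_-(t).$$
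By the tail comparison, $\sum_{t\in\mathcal T_m}(\phi_+(t)-\phi_-(t))\le\nu/d$. This bound also holds for the empty set and for singletons. The distribution of the answer depends only on $m$, so state $m$ contributes at most $\nu/d$ to $\Gamma_x$.

If the policy at $m$ answers $x'=x$ with probability at most $1/2$, the quadratic penalty makes that contribution nonpositive. Both bounds survive averaging over the memory state upon entry. Each $m$ gives probability above $1/2$ to at most one cue, so
$$\sum_x\Gamma_x\le k''\nu/d.$$

Finally, $q\ge k/3$, $d\ge n/18$ and $\nu\le2/h$. If $k''\le khn/2000$, then $k''\nu/d\le q/16$. The stochastic agent has $\sum_x\Gamma_x\ge q/8$, so the gap in expected return is at least
$$\frac{\gamma\kappa}{16k^2}\ge\frac{9^{-d}}{64k^2}\ge\frac{2^{-n}}{k^2}.\qquad∎$$
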